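# Frequency Principle: Sharp Lifetimes of Wide tanh Networks in the Deep Ritz Method and in Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep neural network (DNN) that solves Poisson's equation through the Ritz energy on a fixed grid is minimizing a functional that is typically unbounded below. We show that the Frequency Principle (F-Principle), the tendency to fit low frequencies first, makes this scheme work for a finite time, and we determine that time. We consider fully connected tanh networks of any fixed depth and input dimension, with Gaussian initialization in the tangent kernel scaling. They are trained by gradient flow, and their width is at least a fixed power of the training time. On an evenly spaced grid of a cube with $n$ cells per direction, and for a $C^1$ source that is nonzero at some vertex, the network approaches the solution of the boundary-penalized problem and then leaves it permanently at time $\exp(\Theta((n\log n)^{2/5}))$. By then it has reached only frequencies of order $(n\log n)^{3/5}$, far below the Nyquist frequency. Gauss–Legendre nodes extend the lifetime to $\exp(\Theta(n^{2/3}))$, and no consistent positive product rule with $n$ nodes per direction has a better exponent. In regression with Gaussian label noise on the even grid, the test error also blows up at time $\exp(\Theta((n\log n)^{2/5}))$, while the mean squared error against the true function on the grid is still small.

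## 1 Introduction

A basic question about any iterative solver is whether it is safe to keep iterating. Xu et al. (2019) documented the F-Principle for a range of architectures and losses, and used it to compare a DNN-based Poisson solver with the Jacobi method. For $-u''=g$ on $(-1,1)$, their solver minimizes the discrete Ritz energy of E and Yu (2018),

$$
I_n(h)=\sum_{i=1}^{n-1}\Big(\tfrac12h'(x_i)^2-g(x_i)h(x_i)\Big)\delta x+\beta\big(h(x_0)^2+h(x_n)^2\big),\tag{1}
$$

on an evenly spaced grid. In their account, the cost of training for too long is wasted time.

However, (1) has no minimizer if $g$ is nonzero at some interior node. Take a function that has zero slope at the nodes, vanishes at both ends, and is positively correlated with $g$ on the grid. Its large multiples have arbitrarily negative energy. So the success of the solver must be due to the training dynamics. For wide tanh networks, we prove the following.

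> *A DNN trained on a fixed grid is correct only for a limited time, and the F-Principle determines how long.*

One might expect the failure to occur when the network reaches the Nyquist frequency, where aliasing begins. On the even grid it occurs much earlier, because near the boundary a combination of low frequencies with large coefficients can separate neighbouring nodes.

All our results are for tanh networks of fixed depth and input dimension, in the tangent kernel scaling, with Gaussian initialization and width at least a fixed power of the training time. Our contributions are as follows.

1. For the scheme (1) and its version on a cube, with a source that is nonzero at some vertex, we prove convergence followed by irreversible collapse. The lifetime is $\exp(\Theta((n\log n)^{2/5}))$. No projection, weight constraint or regularization is used.

2. For any nonzero source, every consistent positive product rule with $n$ nodes per direction collapses by time $\exp(O(n^{2/3}))$. The Gauss–Legendre rule attains this order.

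3. For least squares with Gaussian label noise on the even grid, generalization is lost at time $\exp(\Theta((n\log n)^{2/5}))$, before the network has fitted the noise.

The common tool is a two-sided form of the F-Principle that holds for smooth convex losses, including those that are unbounded below.

## 2 Frequency Principle for convex losses

Let $\Omega=[-1,1]^d$ and $\sigma=\tanh$. The network has $L$ hidden layers of width $m$:

$$
z^1=W^1x+b^1,\qquad z^{l+1}=m^{-1/2}W^{l+1}\sigma(z^l)+b^{l+1},\qquad h(x;\theta)=m^{-1/2}a\cdot\sigma(z^L).
$$

The entries of the initial parameter $\theta_0$ are independent standard Gaussians. All layers are trained by the flow $\dot\theta=-\nabla_\theta I(h(\cdot;\theta))$, and we write $h_t=h(\cdot;\theta_t)$.

We call a loss $I:C^1(\Omega)\to\mathbb R$ **admissible**, with constant $\Lambda$, if it is convex and Fréchet differentiable and

$$
\|I'(0)\|\le\Lambda,\qquad \|I'(v)-I'(w)\|\le\Lambda\|v-w\|_{C^1}.
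$$

The mean squared error, the logistic loss and the Ritz energy are admissible.

Throughout, we fix $d$, $L$, a failure probability $\varepsilon\in(0,1)$, and the data of the problem. Positive constants $c,C$ may depend on these and may change from line to line. They never depend on $n$, $m$ or $t$.

By frequency we mean the response frequency of the input-output map. We need to track amplitudes as well as frequencies. For $p\ge1$, let

$$
\mathcal T_p=\Big\{\text{real }v=\sum_{k\in\mathbb Z^d,\ |k|_\infty\le p^{3/2}}c_ke^{\mathrm ik\cdot x}\ :\ \sum_k|c_k|\le e^p\Big\}.
$$

The period $2\pi$ exceeds the side of $\Omega$, so these functions satisfy no boundary condition on $\Omega$.

**Theorem 1.** *Fix $\Lambda$. There are positive constants $c_0\le 1\le C_0$, $\kappa$ and $t_0$ such that, for each $m$, the following holds with probability at least $1-\varepsilon$. For every admissible loss and every $t_0\le t\le m^\kappa$, there is $v_t\in\mathcal T_{C_0\log t}$ with*

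$$
\|h_t-v_t\|_{C^1(\Omega)}\le t^{-3},\tag{2}
$$

$$
\max\{I(h_t),I(v_t)\}\le\min_{v\in\mathcal T_{c_0\log t}}I(v)+t^{-c_0}.\tag{3}
$$

Theorem 1 says that at time $t$ the network uses essentially no frequency above $C(\log t)^{3/2}$, and has already exploited those below $c(\log t)^{3/2}$. The exponent has a simple explanation. A neuron of weight $w$ has Fourier transform of size $e^{-\pi|k|/(2|w|)}$, as computed by Xu et al. (2019). The proportion of neurons with such a weight is about $e^{-w^2/2}$. The best compromise is $|w|\asymp|k|^{1/3}$, which gives $e^{-c|k|^{2/3}}$.

All proofs are in the appendices.

## 3 F-Principle in solving Poisson's equation

### 3.1 The DNN-based scheme

Fix $g\in C^1(\Omega)$ and a penalty $\beta>0$. Set

$$
Q(v,w)=\int_\Omega\nabla v\cdot\nabla w+2\beta\int_{\partial\Omega}vw,\qquad \ell(v)=\int_\Omega gv.
$$

Let $u$ minimize $\frac12Q(v,v)-\ell(v)$ over $H^1(\Omega)$. It solves $-\Delta u=g$ with the penalized boundary condition $\partial_{\mathbf n}u+2\beta u=0$. This is the function that the scheme is meant to compute.

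A **rule** is a positive measure $\mu_n$ on $[-1,1]$ with at most $n$ atoms and total mass at most $2$. A sequence of rules is **consistent** if it converges weakly to Lebesgue measure. Define $Q_n$ and $\ell_n$ by using $\mu_n^{\otimes d}$ in $\Omega$ and $\mu_n^{\otimes(d-1)}$ on each face. The network is trained on

$$
I_n(v)=\tfrac12Q_n(v,v)-\ell_n(v),
$$

which is admissible with a constant independent of $n$.

### 3.2 Evenly spaced grids

The **even rule** puts mass $\delta x=2/n$ at $x_i=-1+i\,\delta x$ for $1\le i\le n-1$. For $d=1$ it gives exactly (1).

**Theorem 2.** *Use the even rule, and suppose that $g$ is nonzero at some vertex of $\Omega$. There are positive constants $c,C,\kappa,t_0,n_0$ such that, with*

$$
T_-=\exp\big(c(n\log n)^{2/5}\big),\qquad T_+=\exp\big(C(n\log n)^{2/5}\big),\tag{4}
$$

*the following hold with probability at least $1-\varepsilon$, for each $n\ge n_0$ and each $m$.*

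*(i) For all $t_0\le t\le\min\{T_-,m^\kappa\}$,*

$$
\|h_t-u\|_{H^1(\Omega)}\le C\big((\log t)^{-3/2}+n^{-c}\big).
$$

*(ii) If $m^\kappa\ge T_+$, then $\|h_{T_+}-u\|_{L^2(\Omega)}\ge n$, and $\|h_t-u\|_{L^\infty(\Omega)}\ge n$ for every $t\ge T_+$.*

The last statement has no upper limit on $t$. The network never recovers, even if it later leaves the kernel regime. The source used by Xu et al. (2019) has $g(1)\approx-24.6$, so it satisfies the hypothesis.

By (2), the network at time $T_+$ is extremely close to a trigonometric polynomial of degree $O((n\log n)^{3/5})$. The Nyquist frequency of the grid is $\pi n/2$.

### 3.3 The best possible grid

**Theorem 3.** *Suppose only that $g\not\equiv0$, and replace (4) by*

$$
T_-=\exp(cn^{2/3}),\qquad T_+=\exp(Cn^{2/3}).
$$

*Then statement (i) of Theorem 2 holds for the $n$-point Gauss–Legendre rule on $[-1,1]$. Statement (ii) holds for every consistent sequence of rules, with $n_0$ depending on the sequence.*

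Theorem 3 shows that no placement of the nodes prevents collapse. Gauss–Legendre nodes postpone it until the network reaches frequencies of order $n$, which is optimal. To survive until time $T$, one needs on the order of $(\log T)^{3/2}$ Gauss nodes per direction, compared with $(\log T)^{5/2}/\log\log T$ evenly spaced nodes.

## 4 F-Principle in fitting noisy data

The same time scale appears for a loss that is bounded below. Fix $f\in C^1(\Omega)$ and $\nu>0$. At each point $x$ of the grid $\{x_0,\dots,x_n\}^d$ we observe $Y(x)=f(x)+\nu Z(x)$. The $Z(x)$ are standard Gaussians, independent of each other and of $\theta_0$. Write $\|v\|_n^2=\delta x^d\sum_xv(x)^2$, where the sum is over the grid, and train on $I(v)=\frac12\|v-Y\|_n^2$.

**Theorem 4.** *There are positive constants $c,C,\kappa,t_0,n_0$ such that, with $T_\pm$ as in (4), the following hold with probability at least $1-\varepsilon$, for each $n\ge n_0$ and each $m$.*

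*(i) For all $t_0\le t\le\min\{T_-,m^\kappa\}$,*

$$
\|h_t-f\|_{L^2(\Omega)}\le C\big((\log t)^{-3/2}+n^{-c}\big).
$$

*(ii) If $m^\kappa\ge T_+$, then $\|h_{T_+}-f\|_{L^2(\Omega)}\ge n$, although $\|h_{T_+}-f\|_n\le n^{-c}$.*

At time $T_+$, the network still removes almost all of the noise at the training inputs. Its large error lies between them.

## 5 Discussions

**Origin of the exponent.** Put $p=\log t$. A function in $\mathcal T_p$ behaves like a polynomial of degree about $p$ on intervals of length $p^{-1/2}$. In the interior it therefore resolves lengths of order $p^{-3/2}$. A polynomial has finer resolution at the end of its interval, by a factor equal to its degree. At the boundary the resolved length is thus $p^{-5/2}$.

As a result, the network can treat about $q=p^{5/2}/n$ nodes near the boundary individually, while disturbing the other nodes by only $e^{-cq}$. The quadrature error, or the effect of the noise, is polynomially small in $n$. It is amplified to order one when $q\asymp\log n$, which gives (4).

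**Use of DNN-based schemes.** Slow convergence at high frequencies is usually regarded as a weakness of DNN-based solvers. In our setting it is also what keeps them stable. When a DNN supplies the initial guess for the Jacobi method, as proposed by Xu et al. (2019), switching too late gives a guess that is worse than zero in the maximum norm.

**Limitations.** The collapse statements need width at least a power of $T_+$, which is superpolynomial in $n$. The constants in the exponents are not matched, and they depend on the dimension and depth. We do not cover narrow networks, feature-learning scalings, resampled quadrature points, or the Adam optimizer used in the experiments of Xu et al. (2019).

## 6 Related work

The F-Principle was observed by Xu, Zhang and Xiao (2018) and by Rahaman et al. (2018). Luo et al. (2019) bound the contribution of high frequencies for general networks, assuming a bounded trajectory. In the kernel regime, Basri et al. (2019), Cao et al. (2019) and Bowman and Montúfar (2022) relate the learning speed for the squared loss to the spectrum of the tangent kernel. Our linearization step follows Jacot et al. (2018), Chizat et al. (2019) and Liu et al. (2020).

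Rivera et al. (2021) and Taylor and Pardo (2025) demonstrate numerically that fixed quadrature can ruin the deep Ritz method. Langer (2026) shows that the discretized minimization problem can be ill-posed. The error analyses of Jiao, Lai and Wang (2024) and Jiao, Li et al. (2024) include the optimization error, but they control the network by projecting its weights. Mallinar et al. (2022) and Montanari and Urbani (2025) study the passage from generalization to overfitting in other settings. To our knowledge, matching upper and lower bounds on the lifetime of unconstrained deep Ritz training are new, as is the time scale (4).

The underlying instability is a relative of the Runge phenomenon. Coppersmith and Rivlin (1992) determined how large a polynomial can be if it is bounded on an even grid. Platte et al. (2011) deduced a general trade-off between accuracy and stability. Our inequality (12) is an $L^2$ form of the Coppersmith–Rivlin upper bound. The function (15) adapts the device of moving the outer zeros of a Chebyshev polynomial onto the grid, as used by Adcock et al. (2016). Approximation with a period larger than the domain is known as Fourier extension (Adcock et al., 2014).

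## Appendix A Regularity and expressiveness of the initial network

Let $D=[-3,3]^d$. For $p,A\ge1$, let $\mathcal S_p(A)$ be the set of real smooth functions with

$$
\sup_D|\partial^\alpha v|\le e^p\big(A(p+|\alpha|)^{3/2}\big)^{|\alpha|}\quad\text{for all }\alpha.
$$

These sets increase with $p$, and $\mathcal T_p\subset\mathcal S_p(1)$.

**Lemma 1.** *Every $v\in\mathcal S_p(A)$ is within $e^{-p}$, in $C^1(\Omega)$, of an element of $\mathcal T_{Cp}$. Here $C$ depends only on $A$ and $d$.*

*Proof.* Take a cutoff $\chi$ of Gevrey order $3/2$, equal to $1$ on $\Omega$ and supported in $D$, with $|\partial^\alpha\chi|\le(C|\alpha|^{3/2})^{|\alpha|}$. By Leibniz's rule, $\chi v\in\mathcal S_p(A')$ with $A'=A+C$.

Put $j=\lceil Bp\rceil$ and $K=A'(p+j)^{3/2}$. Integration by parts bounds the Fourier coefficients of $\chi v$ on $[-\pi,\pi]^d$ by $e^p\min\{1,(K/|k|_\infty)^j\}$. Truncate the series at $|k|_\infty\le eK$. The tail has $C^1$ norm at most $Ce^{p-j}K^{d+2}$, which is at most $e^{-p}$ for a large constant $B$. The truncated series lies in $\mathcal T_{Cp}$. ∎

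We call a map $U$ from $D$ to a normed space **Gevrey** if

$$
\sup_D\|\partial^\alpha U\|\le C^{|\alpha|+1}|\alpha|!^{3/2}\quad\text{for all }\alpha,
$$

with $C$ independent of $m$. This class is closed under products and under composition with a function that is analytic near the range. We also use the elementary bound

$$
\sup_D\|U\|\le C\sum_{\alpha\in\{0,1\}^d}\int_D\|\partial^\alpha U\|.\tag{5}
$$

Let $J(x)=\nabla_\theta h(x;\theta_0)$.

**Lemma 2.** *There is $\kappa_1>0$ such that, for all large $m$, the following hold with probability at least $1-\varepsilon$.*

*(a) The maps $h_0$ and $J$ are Grevey, where $J$ is measured in the Euclidean norm.*

*(b) If $|\theta-\theta_0|\le m^{\kappa_1}$, then $\|\nabla_\theta h(\cdot;\theta)-J\|_{C^1(\Omega)}\le m^{-1/4}$.*

*(c) If $1\le p\le\kappa_1\log m$ and $v\in\mathcal T_p$, there is a vector $\zeta$ with $|\zeta|\le e^{Cp}$ and $\|J\cdot\zeta-v\|_{C^1(\Omega)}\le e^{-p}$.*

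*Proof.* We discard a bounded number of events, each of arbitrarily small probability. One of them is the failure of the standard bound $\|m^{-1/2}W^l\|_{\rm op}\le3$ for $l\ge2$.

Define the backward signals by $r^L=a$, $\delta^l=\sigma'(z^l)\odot r^l$ and $r^{l-1}=m^{-1/2}(W^l)^{\mathsf T}\delta^l$. The blocks of $\nabla_\theta h$ are

$$
m^{-1/2}\sigma(z^L),\qquad m^{-1/2}\delta^l,\qquad m^{-1/2}\delta^1x^{\mathsf T},\qquad m^{-1}\delta^l\sigma(z^{l-1})^{\mathsf T}.\tag{6}
$$

*Part (a).* Suppose that a random map satisfies $\mathbb E\|\partial^\alpha U(x)\|\le C^{|\alpha|+1}|\alpha|!^{3/2}$ for all $x$ and $\alpha$. By (5), the sum $\sum_\alpha B^{-|\alpha|}|\alpha|!^{-3/2}\sup_D\|\partial^\alpha U\|$ has bounded mean for a large constant $B$. By Markov's inequality, $U$ is Gevrey outside an event of arbitrarily small probability. So it is enough to bound moments.

Write $\|y\|_{(s)}=(m^{-1}\sum_i|y_i|^s)^{1/s}$. We show by induction on $l$ that $\sigma(z^l)$ and $\sigma'(z^l)$ are Gevrey in $\|\cdot\|_{(2L)}$. Condition on the earlier layers. Each derivative of $z_i^l$ of order $j\ge1$ is then a centred Gaussian with standard deviation at most $C^jj!^{3/2}$.

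Let $\phi$ be $\sigma$ or $\sigma'$, so that $|\phi^{(s)}|\le C^ss!$ on $\mathbb R$. For $|\alpha|=k\ge1$, Faà di Bruno's formula writes $\partial^\alpha\phi(z_i^l)$ as a sum over partitions of the $k$ derivatives. Consider a partition into $s$ blocks of sizes $k_1,\dots,k_s$. By Hölder's inequality, its term has $L^{2L}(\mathbb P)$ norm at most $C^ks!\,s^{s/2}\prod_jk_j!^{3/2}$. There are $k!/\prod_jk_j!$ ordered partitions with these sizes, and each partition has $s!$ orderings. Hence

$$
\|\partial^\alpha\phi(z_i^l)\|_{L^{2L}(\mathbb P)}\le C^kk!\sum_{s}\sum_{k_1+\dots+k_s=k}\Big(s^s\prod_jk_j!\Big)^{1/2}\le C^kk!^{3/2}.
$$

The last step uses $s^s\le e^ss!$ and $\prod_jk_j!\le2^k(k-s)!$, and the fact that there are $2^{k-1}$ terms. This completes the induction.

Now condition on all hidden parameters. We have $\delta^l=M^l(x)a$, where $M^l$ is a product of at most $L$ matrices $\operatorname{diag}\sigma'(z^j)$ and of constant matrices with norm at most $3$. Also

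$$
\mathbb E_a\|\partial^\alpha\delta^l\|_{(2)}^2=m^{-1}\|\partial^\alpha M^l\|_F^2.
$$

Apply Leibniz's rule, and then Hölder's inequality for normalized Schatten norms, with exponent $2L$ on each diagonal factor. This shows that $\delta^l$ is Gevrey in $\|\cdot\|_{(2)}$. By (6), $J$ is Gevrey. Finally, $\partial^\alpha h_0(x)$ is a centred Gaussian with standard deviation $\|\partial^\alpha\sigma(z^L)\|_{(2)}$, so $h_0$ is Gevrey.

*Part (b).* Fix $\alpha$ and $\kappa'>0$. The entries of $\partial^\alpha z^l$ are conditionally Gaussian with bounded variance. High moments, (5) and a union bound show that all of them are at most $m^{\kappa'}$ on $D$, with probability tending to one. The same conclusion follows for $\partial^\alpha r^l$. Indeed, given the hidden parameters, its entries are Gaussian with standard deviation at most $Cm^{C\kappa'}$, and $\kappa'$ is arbitrary.

Put $R=m^{\kappa_1}$. Call a vector $y(x,\theta)\in\mathbb R^m$ *tame* if, for $|\alpha|\le1$, $x\in\Omega$ and $|\theta-\theta_0|\le R$,

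$$
|\partial^\alpha y(x,\theta_0)|_\infty\le R^C,\qquad |\partial^\alpha y(x,\theta)-\partial^\alpha y(x,\theta_0)|\le R^C,
$$

with $C$ depending only on $d$ and $L$. Entrywise products, and entrywise application of $\sigma$ or $\sigma'$, preserve tameness. Multiplying a tame vector by $m^{-1/2}W^l$ or its transpose preserves the second bound. This follows from

$$
|m^{-1/2}(Wy-W_0y_0)|\le3|y-y_0|+m^{-1/2}R|y|
$$

and $|y|\le\sqrt m\,R^C$, and from the same estimate for first derivatives.

The first bound for $z^l$ and $r^l$ was proved above. A forward induction and then a backward induction show that $z^l$, $\sigma(z^l)$, $r^l$ and $\delta^l$ are tame. Each block in (6) therefore changes by at most $m^{-1/2}R^C$ in $C^1(\Omega)$. Taking $\kappa_1$ small proves (b).

*Part (c).* Let $\Phi^l=m^{-1/2}\sigma(z^l)$ at initialization. Since $\Phi^L$ is a block of $J$, it suffices to prove (c) with $\Phi^l$ in place of $J$, by induction on $l$. We may decrease $\kappa_1$ at each step. By linearity, it suffices to treat integers $p$ and to approximate, with error $e^{-3p}$, each wave $\psi=\cos(k\cdot x)$ or $\sin(k\cdot x)$ with $|k|_\infty\le p^{3/2}$.

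Let $l=1$. Write $\psi=\cos(|k|s+\varphi)$, where $s=\omega\cdot x$ and $\omega$ is a unit vector. Put $w=\sqrt p$, $\tau=\pi/(2w)$ and $R_0=2\sqrt d$. Let $\chi$ be the convolution of $\mathbf 1_{[-2R_0,2R_0]}$ with a centred Gaussian density of variance $1/(Bp)$. Set $V(s)=\chi(s)\cos(|k|s+\varphi)$. This function is entire, and for real $\lambda$ and $|y|\le\tau$,

$$
|V(\lambda+\mathrm iy)|\le e^{\pi\sqrt d\,p/2+B\pi^2/8}\chi(\lambda).
$$

Integrate $V(z)\,w\coth(w(z-s))$ around the strip $|\operatorname{Im}z|\le\tau$. The residue theorem gives

$$
V(s)=\frac w\pi\int_{\mathbb R}\sigma(w(s-\lambda))\operatorname{Im}V(\lambda+\mathrm i\tau)\,d\lambda.
$$

Restrict this integral to $|\lambda|\le3R_0$. For a large constant $B$, Gaussian tail bounds show that the result is within $e^{-4p}$ of $\psi$ in $C^1(\Omega)$. It is a signed mixture of neurons with total mass at most $e^{Cp}$, and their parameters lie in a cube of side $C\sqrt p$ centred at zero.

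Divide that cube into cells of side about $e^{-C'p}$, with $C'$ large. Each cell has Gaussian measure at least $e^{-C''p}$. By Chernoff's bound, with probability tending to one, every cell contains at least $\frac12me^{-C''p}$ initial neurons, simultaneously for all integers $p\le\kappa_1\log m$. Replace each neuron of the mixture by the average of the initial neurons in its cell. The total error is at most $e^{-4p}$. Each average has the form $\rho\cdot\Phi^1$ with $|\rho|\le\sqrt2e^{C''p/2}$. This proves the case $l=1$.

For the induction step, condition on the first $l$ layers. Let $\xi$ be a standard Gaussian, and define

$$
\gamma(x)=\mathbb E\,\sigma'\big(\sqrt{1+|\Phi^l(x)|^2}\,\xi\big).
$$

The function $s\mapsto\mathbb E\sigma'(\sqrt s\,\xi)$ is positive and analytic on $[1,2]$. So $\gamma$ and $1/\gamma$ are Gevrey, and $\psi/\gamma\in\mathcal S_{Cp}(C)$. Lemma 1 and the induction hypothesis give $\rho$ with

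$$
|\rho|\le e^{Cp},\qquad \|\gamma\,\rho\cdot\Phi^l-\psi\|_{C^1(\Omega)}\le e^{-4p}.
$$

Set $\rho'=m^{-1/2}W^{l+1}\rho$, so that $|\rho'|\le3|\rho|$. Writing $W_i$ for the rows of $W^{l+1}$, we have

$$
\rho'\cdot\Phi^{l+1}=\frac1m\sum_i(W_i\cdot\rho)\,\sigma(W_i\cdot\Phi^l+b_i^{l+1}).
$$

By Gaussian integration by parts, its mean is $\gamma\,\rho\cdot\Phi^l$. Its derivatives of order at most $d+1$ have standard deviation at most $C|\rho|m^{-1/2}$. By (5) and Markov's inequality, it is within $|\rho|m^{-1/4}\le e^{-4p}$ of its mean in $C^1$, except with probability $Cm^{-1/4}$. There are only $(\log m)^{O(1)}$ pairs $(p,\psi)$, so a union bound completes the proof. ∎

## Appendix B Proof of Theorem 1

Work on the event of Lemma 2. Take $\kappa=\min\{\kappa_1/2,1/28\}$ and $t_0$ large. The condition $t_0\le m^\kappa$ then ensures that $m$ is large.

Let $E(\zeta)=I(h_0+J\cdot\zeta)$, and let $\zeta_t$ be the gradient flow of $E$ started from zero. Put $\bar h_t=h_0+J\cdot\zeta_t$. Since $E$ is convex, $|\nabla E(\zeta_t)|$ is nonincreasing, and so $|\zeta_t|\le Ct$. Convexity also gives $\frac{d}{dt}\frac12|\zeta_t-\zeta|^2\le E(\zeta)-E(\zeta_t)$ for every $\zeta$. Integrating, and using that $E(\zeta_t)$ decreases, we get

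$$
I(\bar h_t)\le E(\zeta)+\frac{|\zeta|^2}{2t}.\tag{7}
$$

This does not require $E$ to have a minimizer.

Fix $t\in[t_0,m^\kappa]$. As long as $|\theta_s-\theta_0|\le Ct+1$, Lemma 2(b) and admissibility give

$$
\|h_s-h_0-J\cdot(\theta_s-\theta_0)\|_{C^1}+|\dot\theta_s+\nabla E(\theta_s-\theta_0)|\le Ctm^{-1/4}.
$$

Since $\nabla E$ is monotone, $|\theta_s-\theta_0-\zeta_s|\le Ct^2m^{-1/4}<1$ for $s\le t$. The assumed bound therefore persists up to time $t$, and

$$
\|h_t-\bar h_t\|_{C^1(\Omega)}\le Ct^2m^{-1/4}\le t^{-4}.\tag{8}
$$

By Lemma 2(a), $\bar h_t\in\mathcal S_{4\log t}(C)$. Lemma 1 and (8) give $v_t$ satisfying (2). The functions $h_t$, $\bar h_t$ and $v_t$ have $C^1$ norm at most $Ct$. Their losses thus differ by at most $Ct^{-2}$.

Let $p=c_0\log t$ and $v\in\mathcal T_p$. Then $v-h_0\in\mathcal S_{3p}(C)$. For small $c_0$, Lemmas 1 and 2(c) give $\zeta$ with $|\zeta|\le e^{Cp}$ and $\|h_0+J\cdot\zeta-v\|_{C^1}\le2e^{-3p}$. By (7),

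$$
I(\bar h_t)\le I(v)+Cp^{3/2}e^{-2p}+e^{2Cp}/(2t).
$$

Choosing $c_0$ small and then $t_0$ large proves (3). ∎

## Appendix C Sampling inequalities

In this appendix, functions have one variable and integrals are over $[-1,1]$, unless stated otherwise. We say that a rule $\mu$ has **constants $(\Gamma,\eta)$ at level $p$** if $\Gamma\ge1$ and, for all $v\in\mathcal T_p$ and $\phi\in C^1$,

$$
\int v^2dx\le\Gamma\Big(\int v^2d\mu+e^{-2p}\Big),\tag{9}
$$

$$
\Big|\int\phi v\,d\mu-\int\phi v\,dx\Big|\le\eta\|\phi\|_{C^1}\big(\|v\|_{L^2}+e^{-p}\big).\tag{10}
$$

**Lemma 3.** *Let $n$ be large and $p\ge2$.*

*(a) If $p\le\sqrt n$, the even rule has constants $\Gamma=Ce^{Cp^{5/2}/n}$ and $\eta=Cp^2/n$.*

*(b) If $p^{3/2}\le e^{-4}n$, the Gauss–Legendre rule has constants $\Gamma=C$ and $\eta=C/n$.*

*(c) In $d$ variables, every $v\in\mathcal T_p$ satisfies $\|v\|_{L^\infty(\Omega)}\le Cp^{2d}(\|v\|_{L^2(\Omega)}+1)$.*

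*Proof.* Let $P$ be a real polynomial of degree at most $k$ on $[0,N]$, where $k\ge2$ and $N$ is an integer. Put $H=\int_0^NP^2$. We use three classical inequalities:

$$
\int_0^Ny(N-y)P'^2\le2k^2H,\qquad \|P\|_\infty^2\le\frac{4k^2}NH,\qquad \|P^{(r)}\|_\infty\le\frac{(2k^2/N)^r}{r!}\|P\|_\infty.\tag{11}
$$

The first two follow from the Legendre expansion. The third follows from V. Markov's inequality.

Set $\lambda=1+k^2/N$ and $r=\lceil100\lambda\rceil$, and suppose that $r\le N/2$. We claim that

$$
H\le e^{C\lambda}H_N,\qquad\text{where }H_N=\sum_{j=1}^{N-1}P(j)^2.\tag{12}
$$

On each cell, $\int_j^{j+1}P^2\le2P(j)^2+2\int_j^{j+1}P'^2$. On $[r,N-r]$ we have $y(N-y)\ge rN/2$. The first inequality in (11) then gives

$$
\int_r^{N-r}P^2\le2H_N+8\lambda H/r\le2H_N+H/8.
$$

On $[0,r]$, interpolate $P$ at $1,\dots,r$. The absolute values of the Lagrange basis polynomials sum to at most $r2^{r-1}\le4^r$ there. Also $\prod_{j=1}^r|y-j|\le r!$. The interpolation error formula and (11) give

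$$
|P(y)|\le4^r\sqrt{H_N}+\|P^{(r)}\|_\infty\le4^r\sqrt{H_N}+2\cdot16^{-r}\sqrt{\lambda H}.
$$

Thus $\int_0^rP^2\le2r16^rH_N+H/8$. The same holds at the other end. Adding the three bounds proves (12).

We also have

$$
\int_0^N|P'|\le Ck\sqrt{\log k}\,\sqrt{H/N}.\tag{13}
$$

At distance more than $N/k^2$ from the ends, this follows from Cauchy–Schwarz and the first inequality in (11). On the two end pieces it follows from the other two inequalities.

For (a), group the grid cells into blocks of $N$ consecutive cells, with $n/\sqrt p\le N\le4n/\sqrt p$. Every $v\in\mathcal T_p$ satisfies $|v^{(j)}|\le e^pp^{3j/2}$. On each block, its Taylor polynomial of degree $k=\lceil Bp\rceil$ is therefore within $e^{-3p}$ of $v$ in $C^1$, for a large constant $B$. Here $\lambda\le1+Cp^{5/2}/n$, and $r\le N/2$ for large $n$.

Rescaling (12) and summing over the blocks proves (9). Rescaling (13), and using Cauchy–Schwarz over the at most $\sqrt p$ blocks, gives

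$$
\int|v'|\le Cp^{3/2}\sqrt{\log p}\,\big(\|v\|_{L^2}+e^{-p}\big)\le Cp^2\big(\|v\|_{L^2}+e^{-p}\big).\tag{14}
$$

The even rule integrates any $C^1$ function $U$ with error at most $Cn^{-1}\int(|U|+|U'|)$. Together with (14), this proves (10).

For (b), the Taylor polynomial $P$ of $v$ at zero, of degree $n-1$, has error at most $e^p(ep^{3/2}/n)^n\le e^{-p}/n$. The Gauss rule is exact on $P^2$, which gives (9). By Jackson's theorem, $\phi$ is uniformly within $C\|\phi\|_{C^1}/n$ of a polynomial $\phi_n$ of degree $n$. The rule is exact on $\phi_nP$, and Cauchy–Schwarz gives (10).

For (c), note that (14) does not involve $n$, so it holds for every $p\ge2$. It gives (c) in one variable. Apply this to each variable in turn. ∎

## Appendix D Proof of Theorems 2 and 3

We work on the event of Theorem 1.

### D.1 Convergence

The solution $u$ belongs to $H^2(\Omega)$. This is elementary for $d=1$. In general, the Robin problem with an $L^2$ source and a positive constant coefficient has an $H^2$ solution on any bounded convex domain (Grisvard, 1985, Section 3.2).

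Let $t_0\le t\le m^\kappa$ and $p=4C_0\log t$. Suppose that the rule has constants $(\Gamma,\eta)$ at level $p$, with $\eta\le1$. Put

$$
K=\min\{(c_0\log t)^{3/2},\ \eta^{-1/(d+1)}\}.
$$

Extend $u$ to a $2\pi$-periodic $H^2$ function, and let $w$ be its Fourier truncation at $|k|_\infty\le K$. For large $t_0$,

$$
w\in\mathcal T_{c_0\log t},\qquad \|w-u\|_{H^1(\Omega)}\le C/K,\qquad \|w\|_{C^2}\le CK^{d/2}.
$$

Set $\psi=v_t-w$. This function and its first derivatives lie in $\mathcal T_p$, and so do their restrictions to lines parallel to the axes. Define

$$
X=\Gamma^{d/2}\big(Q_n(\psi,\psi)^{1/2}+e^{-p}\big).
$$

Consider any product measure whose factors are $dx$ or $\mu_n$. Applying (9) one variable at a time shows that $\nabla\psi$ has $L^2$ norm at most $CX$ for that measure. The same holds for $\psi$ on each face. It then holds for $\psi$ in $\Omega$, because

$$
\psi(x)^2\le2\psi(1,x_2,\dots,x_d)^2+4\int_{-1}^1|\partial_1\psi|^2dx_1.
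$$

In particular, $\|\psi\|_{H^1}\le CX$.

Now use (10) to replace $\mu_n$ by $dx$, one variable at a time. Since $\ell(\psi)=Q(u,\psi)$, we obtain

$$
|Q_n(w,\psi)-\ell_n(\psi)|\le|Q(w-u,\psi)|+C\eta K^{d/2}X\le CX/K.
$$

By (3),

$$
\tfrac12Q_n(\psi,\psi)=I_n(v_t)-I_n(w)-\big(Q_n(w,\psi)-\ell_n(\psi)\big)\le t^{-c_0}+CX/K.
$$

Hence $X^2\le C\Gamma^d(t^{-c_0}+X/K)$. Since $t^{-c_0/2}\le C/K$, this gives $X\le C\Gamma^d/K$. With (2), we conclude that

$$
\|h_t-u\|_{H^1}\le C\Gamma^d\big((\log t)^{-3/2}+\eta^{1/(d+1)}\big).
$$

For the Gauss rule, Lemma 3(b) now proves statement (i).

For the even rule, let $\log t\le c_1(n\log n)^{2/5}$. Lemma 3(a) gives $\eta\le n^{-1/6}$ for large $n$. If $\log t\le n^{2/5}$, then $\Gamma\le C$. Otherwise $(\log t)^{-3/2}\le n^{-3/5}$ and $\Gamma\le Cn^{Cc_1^{5/2}}$. For small $c_1$, both cases give statement (i).

### D.2 A criterion for collapse

Set $b=2d+2$. Suppose that $p\to\infty$ and $p=O(n^{2/3})$, and that some $v\in\mathcal T_p$ has $I_n(v)\le-2n^b$. We show that statement (ii) holds with $T_+=e^{Cp}$, for any fixed $C\ge1/c_0$ and all large $n$.

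The flow exists for all time. Indeed, $I_n(h)\ge-C\|h\|_\infty\ge-C|\theta|$, and

$$
|\theta_t-\theta_0|^2\le t\big(I_n(h_0)-I_n(h_t)\big).
$$

Together these exclude blow-up in finite time.

By (3), $I_n(h_{T_+})\le-n^b$. The loss decreases along the flow, so $\|h_t\|_\infty\ge cn^b$ for every $t\ge T_+$. At $t=T_+$, inequality (2) and Lemma 3(c) give $\|h_{T_+}\|_{L^2}\ge cn^{b-2d}-C$.

The solution $u$ is bounded, by comparison with a quadratic function of $x_1$. Statement (ii) follows. It remains to construct $v$.

### D.3 Collapse on the even grid

Let $q=\lceil B\log n\rceil$, with $B$ a large constant, and let $p=(qn)^{2/5}$. Define the entire function

$$
F(y)=\prod_{j=1}^q\Big(1-\frac yj\Big)\prod_{j>q}\Big(1-\frac{qy}{j^2}\Big)
=\frac{\sin\pi\sqrt{qy}}{\pi\sqrt{qy}}\prod_{j=1}^q\Big(\frac jq\cdot\frac{y-j}{y-j^2/q}\Big).\tag{15}
$$

The first expression shows that $F(0)=1$ and $F(1)=\dots=F(q)=0$. It also shows that the reciprocals of the zeros sum to $|F'(0)|\le q+1$, and that

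$$
|F(y)|\le\prod_{j\ge1}(1+q|y|/j^2)\le e^{\pi\sqrt{q|y|}}.\tag{16}
$$

If $\operatorname{Re}y\ge q$ and $|\operatorname{Im}y|\le1$, then $|y-j|\le|y-j^2/q|$ for $j\le q$, and $|\operatorname{Im}\sqrt{qy}|\le1/2$. The second expression then gives $|F(y)|\le q!/q^q\le2^{1-q}$. By Cauchy's estimate,

$$
|F(j)|,\ |F'(j)|\le2^{1-q}\quad\text{for all integers }j>q.\tag{17}
$$

For a grid point $x_*$, put

$$
y=\frac{x_*-x}{\delta x},\qquad G(x)=F(y)\,e^{-p^2(x_*-x)^2}.\tag{18}
$$

Let $x$ be complex with $|\operatorname{Im}x|\le p^{-1/2}$, and write $s=\sqrt p\,|x_*-x|$. Since $qn=p^{5/2}$, inequality (16) gives

$$
|G(x)|\le\exp\big(p(\pi\sqrt s-s^2+2)\big)\le e^{Cp}.
$$

Cauchy's estimates give $G\in\mathcal S_{Cp}(1)$. The same argument applies to any product of boundedly many copies of $G$, in the same or different coordinates, with a polynomial of bounded degree whose coefficients are $n^{O(1)}$. By Lemma 1, every such product is within $e^{-p}$ of $\mathcal T_{Cp}$ in $C^1(\Omega)$.

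By reflection, assume that $g(1,\dots,1)\ne0$. Take $x_*=x_{n-1}$, and define

$$
S(x)=G(x)^2(1+y)\big(1-(1+2F'(0))y\big).
$$

Then $S(1)=0$, $S(x_{n-1})=1$ and $S'(x_{n-1})=0$. At the nodes with $1\le y\le q$, both $S$ and $S'$ vanish. At the nodes with $y>q$, including $-1$, both are at most $Cn^52^{-q}$ in absolute value, by (17).

Let $v$ be the $d$-fold tensor product of $S$, multiplied by $n^{b+d+1}\operatorname{sgn}g(1,\dots,1)$. Choose $B$ large. Then $Q_n(v,v)\le1$. The node nearest to the vertex contributes at least $cn^{b+1}$ to $\ell_n(v)$, and the other nodes contribute at most $1$ in absolute value.

Replacing $v$ by its approximation in $\mathcal T_{Cp}$ changes its nodal values and derivatives by at most $e^{-p}$. The approximation therefore has energy at most $-2n^b$ for large $n$. Since $p\asymp(n\log n)^{2/5}$, Section D.2 completes the proof of Theorem 2. ∎

### D.4 Collapse for every rule

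Changing the sign of the construction if necessary, assume that $g\ge g_0>0$ on a cube of half-side $3r$ in the interior of $\Omega$. Fix one coordinate, and let $s$ be that coordinate of the cube's centre.

Let $D_K$ be the Dirichlet kernel of degree $K=\lceil Cn\rceil$, normalized so that $D_K(0)=1$. For each choice of sign, set $y_j=s\pm2r+2\pi j/(2K+1)$ for $0\le j\le n$. For large $C$, these points are within $r/2$ of $s\pm2r$. Consider

$$
\omega_\pm(x)=\sum_{j=0}^n\alpha_jD_K(x-y_j)\cos^{2n}\Big(\frac{x-y_j}2\Big).
$$

There are $n+1$ coefficients and at most $n$ nodes. We can therefore choose real $\alpha_j$, with $\max_j|\alpha_j|=1$, so that $\omega_\pm$ vanishes at every node.

The trigonometric polynomial $\omega_\pm$ has degree at most $Cn$, and $\omega_\pm(y_j)=\alpha_j$. Hence $\int_{-\pi}^\pi\omega_\pm^2\ge c/n$. At distance at least $r$ from $s\pm2r$ on the circle, $|\omega_\pm|\le(n+1)\cos^{2n}(r/4)$. So the probability density $\rho_\pm=\omega_\pm^2/\int\omega_\pm^2$ has all but $e^{-cn}$ of its mass within distance $r$ of $s\pm2r$.

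Define $S(x)=\int_{-\pi}^x(\rho_--\rho_+)$. This is a trigonometric polynomial of degree at most $Cn$, with $|S|\le1$, and $S'$ vanishes at every node. Up to an error $e^{-cn}$, it is nonnegative, equals $1$ on $[s-r,s+r]$, and vanishes on $[-1,1]\setminus[s-3r,s+3r]$.

Carry out this construction in each coordinate, and let $v$ be $n^{b+1}$ times the tensor product. Then $v\in\mathcal T_{Cn^{2/3}}$. Its gradient vanishes at every volume node, and its boundary values are exponentially small. By consistency, the cube of half-side $r$ has $\mu_n^{\otimes d}$-measure at least $c$ for large $n$. Thus $\ell_n(v)\ge cn^{b+1}$ and $I_n(v)\le-2n^b$. Section D.2 completes the proof of Theorem 3. ∎

## Appendix E Proof of Theorem 4

Apply Theorem 1 with failure probability $\varepsilon/2$. Choose $\Lambda$ so that the loss is admissible for all labels bounded by $2$, and also for the observed labels with probability tending to one.

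**Error on the grid.** Let $\Pi$ be the orthogonal projection, in $\|\cdot\|_n$, onto trigonometric polynomials with $|k|_\infty\le n^{2/3}$. Then $\mathbb E\|\Pi Z\|_n^2\le Cn^{-d/3}$. So $\|\Pi Z\|_n\le n^{-d/8}$ with probability tending to one.

Let $t_0\le t\le\min\{T_+,m^\kappa\}$. Jackson's theorem, applied to a periodic Lipschitz extension of $f$, gives $w\in\mathcal T_{c_0\log t}$ with $\|w-f\|_{L^\infty(\Omega)}\le C(\log t)^{-3/2}$. For large $n$, the difference $\psi=v_t-w$ is in the range of $\Pi$. By (3),

$$
\tfrac12\|\psi\|_n^2\le t^{-c_0}+\big(\|f-w\|_n+\nu\|\Pi Z\|_n\big)\|\psi\|_n.
$$

Therefore $\|\psi\|_n\le C((\log t)^{-3/2}+n^{-d/8})$. At $t=T_+$, this proves the bound on the grid in (ii).

**Proof of (i).** Let $t\le T_-$ and $p=4C_0\log t$. Applying (9) in each variable gives

$$
\|\psi\|_{L^2(\Omega)}\le C\Gamma^{d/2}(\|\psi\|_n+e^{-p}).\tag{19}
$$

The two cases at the end of Section D.1 now prove (i).

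**Proof of (ii).** Use (18) with $x_*=1$. By (17), $|yG|\le n2^{1-q}$ at every grid point. For $0\le y\le1/(2q+2)$, the product formula gives $F(y)\ge1-(q+1)y\ge1/2$. Hence $\|yG\|_{L^2(-1,1)}\ge1/n$ for large $n$.

Take the $d$-fold tensor product of $2^{q-1}yG/n$, and approximate it as in Section D.3. For large $B$, we obtain $v\in\mathcal T_{C(n\log n)^{2/5}}$ with

$$
|v|\le2\ \text{on the grid},\qquad \|v\|_{L^2(\Omega)}\ge n^{d+2}.
$$

Choose the constant in $T_+$ so that $v\in\mathcal T_{c_0\log T_+}$.

For the squared loss, the linearized flow of Appendix B is a linear differential equation whose forcing depends linearly on the labels. Thus

$$
\bar h_{T_+}=\bar h^{\,0}+\mathcal AY,
$$

where the function $\bar h^{\,0}$ and the linear operator $\mathcal A$ do not depend on the labels.

Apply Theorem 1 with the noiseless labels $v$. By (3), $\|v_{T_+}-v\|_n^2\le2T_+^{-c_0}$. Inequality (19) also applies to $v_{T_+}-v$, with $p=4C_0\log T_+$ and $\Gamma\le n^C$. Since $T_+$ exceeds every power of $n$, it follows from (2) and (8) that

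$$
\|\bar h^{\,0}+\mathcal Av-v\|_{L^2}\le1.
$$

The same argument with zero labels gives $\|\bar h^{\,0}\|_{L^2}\le1$. The vector of grid values of $v$ has Euclidean norm at most $2(n+1)^{d/2}$. So $\mathcal A$, as an operator from Euclidean space to $L^2(\Omega)$, has norm at least $n^2$ for large $n$.

Let $\phi$ be a unit left singular function of $\mathcal A$ for its largest singular value. Now use the observed labels. Given $\theta_0$, the variable $\langle\phi,\bar h_{T_+}-f\rangle_{L^2}$ is Gaussian with standard deviation at least $\nu n^2$. Its absolute value exceeds $2n$ with probability $1-O(1/n)$. By (8), $\|h_{T_+}-f\|_{L^2}\ge n$. ∎
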